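# Convergence and Oscillation of Contagion in Trade Networks with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

McAlister, Brunner, Galvin and Fefferman showed that the infection probabilities in their model of contagion through trade converge when the trade network is acyclic. We study the same recursion on networks with cycles. We assume that infection is sustained, either by environmental sources that reach every stakeholder or by supercritical transmission in a strongly connected network, and we exclude one degenerate boundary case. The nonzero fixed point is then unique and always locally exponentially stable. It attracts every nonzero initial state provided each stakeholder on a cycle satisfies $2\sqrt{1-\delta}+\sqrt{1-\sigma}\ge1$, where $\delta\le 1$ is its recovery probability and $\sigma\le 1$ its total incoming transmission weight. This condition covers $23/24$ of the parameter square, whereas the previously known condition $\delta+\sigma\le1$ covers half. Some condition is necessary: we construct a network, one edge away from being acyclic, in which an open set of initial states oscillates forever.

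**Highlights**

- Local stability of the endemic state needs neither acyclicity nor the restriction $\delta+\sigma\le1$.
- Convergence is global if stakeholders on cycles recover with probability at most $3/4$ per step.
- One edge added to an acyclic network can destroy global convergence.

## 1. Introduction

To compare investments in health and safety, a stakeholder in a trade network needs to know the long-run probability of infection that each one produces. McAlister et al. [1] built a game theoretic model of the wildlife trade on this idea. Their main theorem says that, on an acyclic network, the infection probabilities converge to a fixed point that does not depend on the initial state. The proof handles one stakeholder at a time in topological order, so it does not apply once returns, resale or exchanges of breeding stock create a cycle.

Without environmental sources, the same recursion is the Euler discretization of the susceptible–infected–susceptible (SIS) model of Lajmanovich and Yorke [2]. Paré et al. [3] studied it on strongly connected networks. They assumed only that each recovery probability $\delta_i$ and each total incoming weight $\sigma_i$ is at most one, which keeps all probabilities in $[0,1]$. They showed that an endemic state exists above the epidemic threshold, but did not determine its stability. The unstable example of Ahn and Hassibi [4] does not satisfy these assumptions, as noted in [3].

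Stability was later established under the stronger assumption $\delta_i+\sigma_i\le1$, which makes the recursion order preserving. Prasse and Van Mieghem [5] proved local stability and convergence from below. Liu, Cui, Li and Buss [6] proved convergence from every nonzero state (see [7] for another approach), and left the relaxation of this assumption to future work. To our knowledge, [1] and [6] are the strongest available global results for this recursion. Neither contains the other.

Here we go beyond both, under the standing hypotheses of sustained infection and nondegeneracy given in section 2. In section 3 we show that local stability needs no further assumption. In section 4 we prove global convergence under a much weaker inequality than that of [6], imposed only on stakeholders who lie on cycles. In section 5 we show that global convergence can fail under the assumptions of [3] alone. In section 6 we discuss the consequences for the trade game and what remains open.

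## 2. Contagion on a General Trade Network

Consider a weighted digraph on $n$ vertices. The first $m\ge0$ are environmental sources and the others are stakeholders. Let $s_{ij}\ge0$ be the transmission weight from $j$ to $i$, and say that $j$ *supplies* $i$ if $s_{ij}>0$. Sources have no suppliers. Let $R$ be the diagonal matrix of the probabilities $r_i$ of remaining infected, with $r_i=1$ at sources. On $\mathcal P=\{1\}^m\times[0,1]^{n-m}$, the operator $Tp=Sp+Rp-Sp*p$ of [1] is

$$[Tp]_i=r_ip_i+(1-p_i)[Sp]_i. \tag{1}$$

As in the main theorem of [1], our statements concern this deterministic recursion. Write $\delta_i=1-r_i$ and $\sigma_i=\sum_js_{ij}$. We use $\rho$ for the spectral radius and $\|\cdot\|$ for the supremum norm. Our standing hypotheses are the following.

- **(H1)** Every stakeholder has $0\le r_i<1$ and $0<\sigma_i\le1$.
- **(H2)** Either (a) every stakeholder can be reached from a source, or (b) $m=0$, $S$ is irreducible, and $\mathcal R_0:=\rho(\operatorname{diag}(\delta)^{-1}S)>1$.
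- **(H3)** Every stakeholder can be reached, by a path of length zero or more, from a stakeholder $j$ with $(r_j,\sigma_j)\ne(0,1)$.

By (H1), $T$ maps $\mathcal P$ into itself. In case (H2b), hypothesis (H3) is automatic, since its failure would give $\mathcal R_0=1$.

The acyclic networks of [1] satisfy (H1) and (H2a). By moving upstream, we see that they violate (H3) exactly when some stakeholder has $r_i=0$ and receives total weight one from sources. That stakeholder follows $p_i\mapsto1-p_i$, so this boundary case must be excluded from [1, Theorem 1] as well.

## 3. The Stationary Probability and Its Local Stability

Existence and uniqueness of the fixed point follow from a classical monotone iteration [2, 8], which we include for completeness. The new assertion below is stability. The Jacobian may have negative entries, so the Perron–Frobenius argument of [6] is unavailable. We instead compare an eigenvector with a positive weight vector, as in the technique of Krasnosel'skii used in [9], and choose different weights in the two half-planes.

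**Theorem 1.** *Under (H1)–(H3), $T$ has exactly one nonzero fixed point $p^\star\in\mathcal P$. Its stakeholder entries lie in $(0,1)$, and it is the decreasing limit of the iteration*

$$p_i\mapsto\frac{[Sp]_i}{\delta_i+[Sp]_i}\qquad(i>m) \tag{2}$$

*started from $\mathbf 1$. The Jacobian $\mathcal J$ of $T$ at $p^\star$, in the stakeholder coordinates, has $\rho(\mathcal J)<1$. In particular, $p^\star$ is locally exponentially stable.*

*Proof.* The map (2) is order preserving and has the same fixed points as $T$. Its iterates from $\mathbf 1$ therefore decrease to the largest fixed point $p^\star$, whose stakeholder entries are less than one. In case (H2b), let $v$ be a positive Perron vector of $\operatorname{diag}(\delta)^{-1}S$. For small $\varepsilon>0$, the map (2) sends $\varepsilon v_i$ to $\varepsilon\mathcal R_0v_i/(1+\varepsilon\mathcal R_0v_i)\ge\varepsilon v_i$, so $p^\star\neq0$.

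At a fixed point, positivity passes along edges. Thus, in both cases of (H2), any nonzero fixed point $p$ is positive. If $\kappa=\min_ip_i/p_i^\star<1$, then every stakeholder has

$$p_i\ge\frac{\kappa[Sp^\star]_i}{\delta_i+\kappa[Sp^\star]_i}>\kappa p_i^\star,$$

which is impossible. Hence $p=p^\star$.

Put $q_j=1-p_j^\star$. For stakeholders put $\lambda_i=[Sp^\star]_i>0$ and $u_i=\delta_i+\lambda_i$, so that $\lambda_i=u_ip_i^\star$. Suppose $\mathcal Jx=zx$ with $x\ne0$ and $|z|\ge1$. With $x_j=0$ at sources, this reads

$$(z-1+u_i)x_i=q_i\sum_js_{ij}x_j. \tag{3}$$

*Case $\operatorname{Re}z\ge0$.* Choose a stakeholder $i$ maximizing $|x_i|/(p_i^\star q_i)$. By the Cauchy–Schwarz inequality,

$$\sum_js_{ij}p_j^\star q_j\le\lambda_i-\lambda_i^2/\sigma_i\le\lambda_i(1-\lambda_i).$$

So (3) gives $|z-1+u_i|\le u_i(1-\lambda_i)$. If $u_i\le1$, the left side is at least $|z|-(1-u_i)\ge u_i$, a contradiction. If $u_i>1$, the left side is at least $|z|\ge1$, while the right side is at most $(1+\lambda_i)(1-\lambda_i)<1$. This is again a contradiction.

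*Case $\operatorname{Re}z<0$.* Let $i$ be any stakeholder maximizing $|x_i|/q_i$. Now (3) gives

$$|z-1+u_i|\le\sum_js_{ij}q_j=\sigma_i-\lambda_i,$$

with equality only if every stakeholder supplying $i$ is also a maximizer. If $u_i\le1$, the left side is at least $|z|\ge1$, which is impossible. So $u_i>1$, and the left side is at least $2-u_i=1+r_i-\lambda_i$. This forces $(r_i,\sigma_i)=(0,1)$ and equality. Repeating the argument, every stakeholder from which $i$ can be reached has $(r_j,\sigma_j)=(0,1)$, contrary to (H3). $\square$

## 4. Global Convergence Results

Let $\theta_i=\lambda_i/\sigma_i$ be the weighted average of $p^\star$ over the suppliers of stakeholder $i$. Loops count as directed cycles.

**Theorem 2.** *Assume (H1)–(H3), and suppose that every stakeholder on a directed cycle satisfies*

$$r_i\ge\big(1-\sqrt{1-\sigma_i}\big)^2\,\theta_i(1-\theta_i). \tag{4}$$

*This holds in particular if every such stakeholder satisfies*

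$$2\sqrt{1-\delta_i}+\sqrt{1-\sigma_i}\ge1. \tag{5}$$

*Then $T^kp\to p^\star$ for every nonzero $p\in\mathcal P$, and $\|T^kp-p^\star\|=O(\gamma^k)$ for every $\gamma\in(\rho(\mathcal J),1)$.*

Since $T$ need not preserve order, we cannot trap an orbit between two monotone orbits. We instead measure the distance to $p^\star$ in log-odds. This is Hilbert's metric on $(0,1)$, whose use for positive maps goes back to Birkhoff [10].

*Proof.* Condition (5) implies (4) because $\theta_i(1-\theta_i)\le1/4$. For $K>0$ let

$$\phi_K(x)=\frac{Kx}{1-x+Kx},$$

which multiplies the odds of $x$ by $K$. It is concave on $[0,1]$ for $K\ge1$ and convex for $K\le1$. For $K\ge1$, call $p$ *$K$-close at $j$* if $\phi_{1/K}(p_j^\star)\le p_j\le\phi_K(p_j^\star)$.

*Step 1: a single stakeholder.* Let $i$ lie on a cycle and let $K>1$. We claim that if $p$ is $K$-close at $i$ and at all its suppliers, then $Tp$ is $K$-close at $i$. If $Tp$ is also $K$-close at the suppliers, we claim that $T^2p$ is $K$-close at $i$ with strict inequalities.

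Drop the index $i$. Some supplier is a stakeholder, so $0<\theta<1$, and (4) gives $r>0$. Define

$$Q(K)=(K+1)(1-\theta+K\theta)-(K+1-\theta)(\delta+K\lambda).$$

With $v=\sqrt{\theta(1-\theta)}$, expanding and completing the square gives

$$\begin{aligned}
Q(K)&=(1-\sigma)\theta K^2+(r-\sigma v^2)K+r(1-\theta)\\
&=\Big(K\sqrt{(1-\sigma)\theta}-\sqrt{r(1-\theta)}\Big)^2+K\Big[\big(\sqrt r+v\sqrt{1-\sigma}\big)^2-v^2\Big].
\end{aligned}$$

The bracket is nonnegative by (4). Thus $Q\ge0$ on $(0,\infty)$. Since $r(1-\theta)>0$, it has at most one zero there.

Let $f(x,y)=rx+(1-x)y$. For every $K>0$,

$$\phi_K(p^\star)=\frac{K\lambda}{\delta+K\lambda},\qquad f(\phi_K(p^\star),y)=\phi_K(p^\star)+\frac{\delta(y-K\lambda)}{\delta+K\lambda}.$$

Writing $W(K)=(\delta+K\lambda)(1-\theta+K\theta)>0$, we obtain

$$f\big(\phi_K(p^\star),\sigma\phi_K(\theta)\big)-\phi_K(p^\star)=-(K-1)\frac{\delta\lambda\,K\theta}{W(K)}, \tag{6}$$

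$$f\big(\phi_{1/K}(p^\star),\sigma\phi_K(\theta)\big)-\phi_K(p^\star)=-(K-1)\frac{\delta\lambda\,Q(K)}{(K\delta+\lambda)W(K)}. \tag{7}$$

Return to $K>1$, and set $x_+=\phi_K(p^\star)$ and $x_-=\phi_{1/K}(p^\star)$. Jensen's inequality gives

$$\sigma\phi_{1/K}(\theta)\le[Sp]_i\le\sigma\phi_K(\theta).$$

The function $f$ is nondecreasing in $y$ and affine in $x$. So (6) and (7) give $[Tp]_i\le x_+$, with equality only if $p_i=x_-$ and $Q(K)=0$. The same identities at $1/K$ give $[Tp]_i\ge x_-$, with equality only if $p_i=x_+$ and $Q(1/K)=0$. If $[T^2p]_i$ were an endpoint, both $Q(K)$ and $Q(1/K)$ would therefore vanish, which is impossible. This proves the claims.

*Step 2: the network.* Let $\Omega$ be the set of limit points of a nonzero orbit. It is nonempty and compact, and $T\Omega=\Omega$. We show that $\Omega=\{p^\star\}$ by treating the strongly connected components of stakeholders in topological order. Let $\mathcal C$ be a component, and suppose $p_j=p_j^\star$ throughout $\Omega$ for every supplier $j$ from outside $\mathcal C$.

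If $\mathcal C=\{i\}$ contains no cycle, then $[Tp]_i-p_i^\star=(r_i-\lambda_i)(p_i-p_i^\star)$ on $\Omega$. Since $\mathcal J$ is block triangular, $r_i-\lambda_i$ is one of its eigenvalues, and so has modulus less than one. As $T\Omega=\Omega$, we get $\max_\Omega|p_i-p_i^\star|=0$.

Otherwise $0<r_i<1$ on $\mathcal C$. We first check that the $\mathcal C$-coordinates of $\Omega$ lie in $(0,1)$. By (1),

$$[Tp]_i\ge\min\{r_i,[Sp]_i\},\qquad r_ip_i\le[Tp]_i\le1-\delta_ip_i. \tag{8}$$

In case (H2a), $\mathcal C$ has an outside supplier, whose coordinate is positive on $\Omega$. By the first inequality and $T\Omega=\Omega$, positivity throughout $\Omega$ passes along edges to all of $\mathcal C$. The last inequality then keeps these coordinates below one. In case (H2b), $\mathcal C$ is the whole network, and (8) shows that the orbit enters $(0,1)^n$. At that time it is $K$-close at every vertex for some $K$, and it stays so by Step 1.

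By compactness there is now a least $K\ge1$ such that every point of $\Omega$ is $K$-close at every vertex of $\mathcal C$. If $K>1$, Step 1 makes all these inequalities strict on the compact set $T^2\Omega=\Omega$, contradicting minimality. So $K=1$, which completes the induction. The rate follows from Theorem 1 by linearization. $\square$

On an acyclic network condition (4) is vacuous, and we recover [1, Theorem 1]. The next statement lists some easily checked cases. Since $\delta+\sigma\le1$ implies $\delta+\sigma^2/4\le1$, it includes the convergence theorem of [6] for positive recovery probabilities.

**Corollary 1.** *Under (H1)–(H3), the conclusion of Theorem 2 holds in each of the following cases.*

1. *Each stakeholder on a cycle satisfies $\delta_i+\sigma_i^2/4\le1$ or $\max\{\delta_i,\sigma_i\}\le8/9$. In particular, $\delta_i\le3/4$ suffices.*
2. *There are no sources and all recovery probabilities are equal.*

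*Proof.* Both inequalities in the first case imply (5), the former because $\sqrt{1-\sigma}\ge1-\sigma$. In the second case, a largest entry of $p^\star$ satisfies $\delta p_i^\star=(1-p_i^\star)\lambda_i\le(1-p_i^\star)p_i^\star$, so $p_i^\star\le r$. Hence every $\theta_j\le r$, which gives (4). $\square$

## 5. An Example of Sustained Oscillation

Theorem 1 might suggest that condition (4) can be dropped. It cannot.

**Theorem 3.** *There is a network with one source, satisfying (H1), (H2a) and (H3), with the following properties.*

1. *Every stakeholder has $r_i>0$ and $\sigma_i<1$.*
2. *The sequence $T^kp$ fails to converge for all $p$ in a nonempty open subset of $\mathcal P$. This persists under all sufficiently small changes of the parameters that respect (H1).*
3. *Deleting one edge makes the network acyclic.*

*There is also a network without sources or loops that satisfies (H1), (H2b) and (H3) and has properties 1 and 2.*

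The network carries a pulse around a long circuit. A first stage amplifies and spreads the pulse. A second stage removes the background while keeping a sharp leading edge. A third stage flattens the trail behind that edge. We study these stages in a scaling limit and then realize them with finitely many stakeholders.

### 5.1. Long supply chains

A *signal* is an element of $X=[0,1]^{\mathbb Z}$, indexed by time. Let $(\tau a)_k=a_{k-1}$. For $c\in[0,1]$, let $\Phi_c^s$ be the flow of $\dot a_k=a_{k-1}(c-a_k)$, that is,

$$a_k(s)=c+(a_k(0)-c)\exp\Big(-\int_0^sa_{k-1}\Big). \tag{9}$$

Picard iteration of (9) defines the flow on $X$ for all $s\ge0$. Each entry moves monotonically toward $c$, and two solutions satisfy

$$|a_k(s)-a_k'(s)|\le\sum_{j\ge0}\frac{s^j}{j!}\,|a_{k-j}(0)-a'_{k-j}(0)|.$$

So $\Phi_c^s$ is $e^s$-Lipschitz. It is *causal*: output $k$ depends only on inputs with index at most $k$. It also has *fading memory*: up to any prescribed error, output $k$ is determined by the inputs in a window $[k-\ell,k]$, uniformly in $k$ and in the signal. The last two properties pass to the sums and compositions used below.

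These flows describe long chains of stakeholders. Let $0<\varepsilon\le1/2$. Suppose a stakeholder has $r_i=\varepsilon c$ and receives $[Sp(k)]_i=\varepsilon a_k$ at each time $k\in\mathbb Z$, where $a\in X$. With $p_i(k+1)=\varepsilon v_k$, equation (1) becomes

$$v=a+\varepsilon(c-a)\,\tau v.$$

The right side is a contraction in $v$ that preserves $X$. Its fixed point $v=E_ca$ is a continuous, causal function of $a$ that commutes with $\tau$, and the stakeholder's own history is $\varepsilon\tau E_ca$. Since $\|v-a\|\le\varepsilon$,

$$E_ca=a+\varepsilon(c-a)\tau a+O(\varepsilon^2)=\Phi_c^\varepsilon a+O(\varepsilon^2)$$

uniformly on $X$. Summing these errors with the Lipschitz bound gives

$$E_c^{\,d}\to\Phi_c^s\quad\text{uniformly on }X\text{ as }\varepsilon\to0\text{ and }\varepsilon d\to s. \tag{10}$$

### 5.2. Regenerating a pulse

Fix $h=e^{-48}/20$, $s_0=2/h$ and $\beta=h/96$. The first stage is

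$$Ay=\beta+\tfrac13\Phi_0^{s_0}z+\tfrac13\tau\Phi_1^{s_0}z,\qquad z=\tfrac12(y+\tau y).$$

Note that $\beta\le Ay\le3/4$. Lemma 3 in the Appendix provides, for each $\Gamma>0$, a number $\eta(\Gamma)>0$ such that

$$\frac{\beta}{2(1+\beta s)}\le\Phi_0^sAy\le\frac{2\beta}{1+\beta s}\quad\text{if }\|y\|\le\eta\le\eta(\Gamma)\text{ and }0\le s\le\Gamma/\eta. \tag{11}$$

Choose the remaining constants in the following order.

- Take $0<\eta_0\le\eta(8)$ with $\eta_0(1+e^{s_0})\le h/4$, and put $\eta_j=2^{-j}\eta_0$. By (11),
$$\|y\|\le\eta_j\implies\Phi_0^{8/\eta_j}Ay\le\eta_j/4. \tag{12}$$
- By (12) and fading memory, take an integer $L\ge2$ such that $(\Phi_0^{8/\eta_0}Ay)_k\le\eta_0/2$ whenever $y\le\eta_0$ on $[k-L,k]$.
- Put $B=2L+2\log(4/\eta_0)$ and $\Gamma=32e^B/\beta$.
- Take $J\ge1$ with $\eta_J\le\eta(\Gamma)$. Put $c=\eta_J/4$, $s_1=\Gamma/\eta_J$ and $s_2=B/c$.

The three stages together form the map $F=\Phi_c^{s_2}\Phi_0^{s_1}A$. It satisfies $Fy\le3/4$ for all $y\in X$.

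**Lemma 1.** *Let $y\in X$.*

*(a) If $\|y\|\le\eta_j$ with $0\le j\le J$, then $\|Fy\|\le\eta_j/4$.*

*(b) If $y_k\le\eta_J$ for $k<0$, $y_0\ge h$, and $y_k\le\eta_0$ for $k>0$, then*

$$(Fy)_k\le\eta_J/4\ \ (k<2),\qquad(Fy)_2\ge2h,\qquad(Fy)_k\le\eta_0/2\ \ (k>2).$$

*Proof.* Part (a) follows from (12), because $s_1\ge8/\eta_j$, entries decrease under $\Phi_0$, and $c\le\eta_j/4$. For (b) we follow the three stages.

*First stage.* We have $z_k\le\eta_0$ for $k<0$, and both $z_0$ and $z_1$ lie in $[y_0/2,(y_0+\eta_0)/2]$. Let $v=\Phi_0^{s_0}z$ and $w=\Phi_1^{s_0}z$. By (9), $v_0\ge z_0e^{-s_0\eta_0}\ge y_0/4$ and $v_1\le z_1$.

Along $\Phi_1$, Gronwall's inequality bounds the entries of negative index by $\eta_0e^s$, so $w_0\le z_0+\eta_0e^{s_0}$. Entry $0$ stays at least $h/2$, so $w_1\ge1-e^{-1}>3/5$. Hence

$$(Ay)_0\ge y_0/12,\qquad(Ay)_1\le\beta+\tfrac13(y_0+h/4)\le y_0/2,\qquad(Ay)_2\ge1/5.$$

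*Second stage.* Let $a(s)=\Phi_0^sAy$ for $s\le s_1$. Define $\tilde a(s)$ in the same way after replacing $y_k$ by zero for all $k\ge0$. Then (11) applies to $\tilde a$, and causality gives $a_k=\tilde a_k$ for $k<0$. By (9),

$$\frac{a_0(s)}{a_0(0)}=\frac{\tilde a_0(s)}{\tilde a_0(0)}\in\Big[\frac1{4(1+\beta s)},\frac4{1+\beta s}\Big].$$

Put $\kappa=y_0/(48\beta)\ge2$. Then $a_0(s)\ge\kappa\beta/(1+\beta s)$, so

$$a_1(s)\le\frac{y_0}2(1+\beta s)^{-\kappa},\qquad\int_0^{s_1}a_1\le\frac{y_0}{2\beta(\kappa-1)}\le48.$$

It follows that $a_2(s_1)\ge e^{-48}/5=4h$. The same bounds give $a_k(s_1)\le4/(\beta s_1)=ce^{-B}/2$ for all $k\le1$. By the choice of $L$, $a_k(s_1)\le\eta_0/2$ for $k>L$.

*Third stage.* Let $b(s)=\Phi_c^sa(s_1)$ for $s\le s_2$. Since $\dot b_k\le cb_{k-1}$, we have

$$\sup_{k\le1}b_k(s)\le\tfrac12ce^{cs-B}\le\eta_J/4.$$

In particular $\int_0^{s_2}b_1\le1/2$, and so $b_2(s)\ge4he^{-1/2}\ge2h\ge c$ throughout. Entries with $k>L$ remain at most $\eta_0/2$.

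If $b_{k-1}\ge c/2$ from some time on, then (9) gives $b_k\ge c/2$ after a further time $2/c$. By induction, for $k\ge2$ we have $b_k(s)\ge c/2$ whenever $2(k-2)/c\le s\le s_2$. For $3\le k\le L$ this yields

$$\int_0^{s_2}b_{k-1}\ge(B-2L)/2=\log(4/\eta_0),$$

and hence $b_k(s_2)\le c+\eta_0/4\le\eta_0/2$. $\square$

We next pass from one pulse to a train of pulses. Let $\mathcal K_N$ be the set of $y\in X$ such that

$$y_k\ge h\ \text{ if }N\mid k,\qquad y_k\le\eta_j\ \text{ if }(k\bmod N)>j\ell\quad(0\le j\le J). \tag{13}$$

Here $\ell\ge2$ is chosen by fading memory, so that $(\tau^{-2}Fy)_k$ changes by at most $\xi:=\eta_J/8$ when $y$ is changed outside $[k-\ell,k+\ell]$. The set $\mathcal K_N$ is a nonempty product of closed intervals and is invariant under $\tau^{\pm N}$.

**Lemma 2.** *If $N\ge(J+3)\ell$ and $y\in\mathcal K_N$, then $\tau^{-2}Fy$ satisfies every inequality in (13) with margin at least $\xi$.*

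*Proof.* By shift invariance it suffices to treat $-\ell\le k<N-\ell$.

If $|k|\le\ell$, replace $y$ by zero outside $[-2\ell,2\ell]$ and apply Lemma 1(b). The original output is then at most $\eta_J/4+\xi$ for $k<0$, at least $2h-\xi$ for $k=0$, and at most $\eta_0/2+\xi$ for $k>0$. In the last case only the constraint with $j=0$ applies. All three bounds have the required margin.

If $\ell<k<N-\ell$, let $j\le J$ be maximal with $j\ell<k$. Then $j\ge1$ and $y\le\eta_{j-1}$ on $[k-\ell,k+\ell]$. Replacing $y$ by zero outside this window and applying Lemma 1(a) bounds the output by $\eta_{j-1}/4+\xi\le\eta_j-\xi$. $\square$

### 5.3. Closing the circuit

*Proof of Theorem 3.* Let $d_j=\lfloor s_j/\varepsilon\rfloor$ for $j=0,1,2$. The network consists of a source, a stakeholder $o'$ with $r=0$, and three directed paths whose internal edges have weight one:

- $P_1$ has $d_0$ vertices with $r=0$.
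- $P_2$ has $d_0+1$ vertices with $r=\varepsilon$.
- $P_3$ has $d_1$ vertices with $r=0$, followed by $d_2$ vertices with $r=\varepsilon c$. Its last vertex is called $o$.

The vertex $o$ supplies $o'$ with weight one. Each of $o$ and $o'$ supplies the first vertices of $P_1$ and $P_2$ with weight $1/2$. The first vertex of $P_3$ is supplied by the last vertices of $P_1$ and $P_2$ with weight $1/3$ each, and by the source with weight $\varepsilon\beta$. Hypotheses (H1), (H2a) and (H3) hold, and deleting an edge of $P_3$ destroys every cycle.

*A periodic orbit.* Suppose the customers of $o$ are fed a prescribed history $\varepsilon y$, with $y\in X$. Section 5.1 then determines, one vertex after another, a response at every stakeholder, ending with $o$. The response at $o$ is $\varepsilon Hy$, where $H=\tau^{d_0+d_1+d_2}F_\varepsilon$ and

$$F_\varepsilon y=E_c^{\,d_2}E_0^{\,d_1}\Big(\beta+\tfrac13E_0^{\,d_0}z_\varepsilon+\tfrac13\tau E_1^{\,d_0+1}z_\varepsilon\Big),\qquad z_\varepsilon=\tfrac12(y+\tau E_0y).$$

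By (10), $F_\varepsilon\to F$ uniformly on $X$. Fix $\varepsilon$ so small that the error is at most $\xi/2$ and $N:=d_0+d_1+d_2+2\ge(J+3)\ell$.

Since $H=\tau^N\tau^{-2}F_\varepsilon$, Lemma 2 shows that for $y\in\mathcal K_N$ the signal $Hy$ satisfies (13) with margin $\xi/2$. It also satisfies $Hy\le1-\xi/2$. Brouwer's theorem, applied to the $N$-periodic elements of $\mathcal K_N$, gives a fixed point $\bar y$ of $H$. The responses to $\bar y$ form a periodic orbit $(\bar p(k))_{k\in\mathbb Z}$ of $T$.

*Robustness.* Let $\zeta=2^{-n-2}\varepsilon\xi$. Consider any sequence $(p(k))_{k\in\mathbb Z}$ in $\mathcal P$ with

$$p(k)=\bar p(k)\ \text{ for }k<0,\qquad\|p(k+1)-Tp(k)\|\le\zeta\ \text{ for all }k. \tag{14}$$

We claim that $y_k=p_o(k)/\varepsilon$ defines an element of $\mathcal K_N$. The constraints hold at negative times. Suppose they hold before time $t$. Let $\hat y\in\mathcal K_N$ agree with $y$ before time $t$ and with $\bar y$ from then on. Let $\hat p_i$ be the response of stakeholder $i$ to $\hat y$, and $\hat\lambda_i$ the input it receives. The difference $e_i=p_i-\hat p_i$ satisfies

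$$|e_i(k+1)|\le|r_i-\hat\lambda_i(k)|\,|e_i(k)|+\big|[Sp(k)]_i-\hat\lambda_i(k)\big|+\zeta.$$

Since $|r_i-\hat\lambda_i(k)|\le\varepsilon\le1/2$, we get

$$\sup_{k\le t}|e_i(k)|\le2\zeta+2\sup_{k<t}\big|[Sp(k)]_i-\hat\lambda_i(k)\big|.$$

The prescribed history $\varepsilon\hat y$ equals $p_o$ before time $t$, and the row sums of $S$ are at most one. Going through the vertices in order therefore gives $|e_o(t)|\le2^{n+1}\zeta$, that is, $|y_t-(H\hat y)_t|\le\xi/2$. So the constraints hold at time $t$, which proves the claim.

Thus any sequence satisfying (14) has $p_o(k)\ge\varepsilon h$ when $N\mid k$, and $p_o(k)\le\varepsilon\eta_0\le\varepsilon h/4$ otherwise. It does not converge. Now take any sufficiently nearby parameters and any initial state within $\zeta$ of $\bar p(0)$. The resulting orbit, extended by $\bar p$ to negative times, satisfies (14). This proves property 2. Increasing each stakeholder's $r_i$ slightly and multiplying $S$ by a factor slightly below one gives property 1 as well.

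*Removing the source.* Replace the source by two stakeholders $v,v'$ with $r=3/4$ that supply each other with weight $1/2$. Let $v$ supply the first vertex of $P_3$ with weight $2\varepsilon\beta$. The pair has the fixed point $(1/2,1/2)$, where its Jacobian has norm $3/4$. So every sufficiently small square centered there is mapped into its own interior.

Fix such a square with radius at most $\zeta/2$. It is still mapped into its interior after we add a sufficiently light edge from $o$ to $v$ and perturb the parameters slightly. For orbits starting in this square and near $\bar p(0)$, the original stakeholder coordinates again satisfy (14). The new network is strongly connected, and the pair alone gives $\mathcal R_0\ge2$. The same small perturbation as before gives property 1 and keeps $\mathcal R_0>1$. $\square$

## 6. Discussion and Applications

Theorems 1 and 2 allow the trade game of [1] to be played on networks with cycles, with payoffs summed over all trading partners. Since $I-\mathcal J$ is invertible, the implicit function theorem shows that $p^\star$ depends smoothly on the parameters wherever (H1)–(H3) hold. Under (4), payoffs evaluated at $p^\star$ are the long-run payoffs of the recursion from every nonzero initial state.

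For instance, the functional forms in the numerical example of [1] give $r_i=1-x_i$ and $\sigma_i\le2(1-x_i)$, where $x_i$ is the strategy of player $i$. Hence $\delta_i+\sigma_i^2/4\le1$. By Corollary 1, that example converges on every network and at every strategy profile satisfying the standing hypotheses.

The results also bear on the choice of time step in the discretized SIS model. Let $\kappa^\star$ be the supremum of those $\kappa\le1$ for which the bounds $\delta_i,\sigma_i\le\kappa$, together with (H1)–(H3), guarantee convergence from every nonzero state. On strongly connected networks, the condition of [6] covers $\kappa\le1/2$. Corollary 1 and Theorem 3 give

$$8/9\le\kappa^\star<1.$$

We do not determine $\kappa^\star$, and we do not claim that (4) is necessary for a given network. The network of section 5 is also extremely large, so it remains open whether small networks can oscillate in the same way. What the example does show is that a stable stationary state can coexist with persistent oscillation. Outside the range of Theorem 2, computing $p^\star$ and checking its linear stability is therefore not enough to establish convergence to it.

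## Appendix A. A Lemma on Small Signals

**Lemma 3.** *For every $\Gamma>0$ there is $\eta(\Gamma)>0$ such that (11) holds for all $y\in X$ and $0<\eta\le\eta(\Gamma)$.*

*Proof.* Let $\|y\|\le\eta$. The flows $\Phi_0$ and $\Phi_1$ come from quadratic vector fields on $\ell^\infty(\mathbb Z)$ that vanish at zero, with linear parts $0$ and $\tau$. Thus $\Phi_0^{s_0}z=z+O(\eta^2)$ and $\Phi_1^{s_0}z=e^{s_0\tau}z+O(\eta^2)$. Here and below, implied constants depend only on $s_0$ and $\beta$. It follows that

$$\log(Ay/\beta)=(1+\tau)v+O(\eta^2),\qquad v=\frac{(1+\tau e^{s_0\tau})y}{6\beta}=O(\eta). \tag{15}$$

Let $a(s)=\Phi_0^sAy$, and change variables to $u=\log(1+\beta s)$ and $g_k=\log\big((1+\beta s)a_k/\beta\big)$. Then $g(0)$ is given by (15), and

$$\frac{dg_k}{du}=1-e^{g_{k-1}}.$$

The right side differs from $-g_{k-1}$ by at most $\|g\|^2$ when $\|g\|\le1$. We must show that $\|g(u)\|\le\log2$ for $u\le U:=\log(1+\beta\Gamma/\eta)$.

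In general $\|e^{-u\tau}\|\le e^u$, but the factor $1+\tau$ improves this. The sequence $u^j/j!$ is unimodal in $j$, so Stirling's formula gives

$$\|e^{-u\tau}(1+\tau)\|\le1+\sum_{j\ge1}\Big|\frac{u^j}{j!}-\frac{u^{j-1}}{(j-1)!}\Big|=2\max_j\frac{u^j}{j!}=O\Big(\frac{e^u}{\sqrt{2+u}}\Big).$$

For small $\eta$ we have $\eta\le(2+U)^{-1/2}$. By (15), there is then a constant $M$, independent of $\eta$ and $y$, with

$$\|e^{-u\tau}g(0)\|\le\mu(u):=\frac{M\eta e^u}{\sqrt{2+u}}\qquad(0\le u\le U).$$

The function $\mu$ is increasing, and $\mu(U)=M(\eta+\beta\Gamma)/\sqrt{2+U}\to0$ as $\eta\to0$. Choose $\eta(\Gamma)$ small enough that also $\mu(U)<1/8$ for all $\eta\le\eta(\Gamma)$.

As long as $\|g\|\le2\mu$ on $[0,u]$, variation of constants gives

$$\|g(u)\|\le\mu(u)+4M^2\eta^2e^u\int_0^u\frac{e^x}{2+x}\,dx\le\mu(u)+8\mu(u)^2<2\mu(u).$$

The middle inequality holds because $e^x/(2+x)$ is at most twice its derivative. By continuity, $\|g\|\le2\mu<1/4<\log2$ on all of $[0,U]$. $\square$
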